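# Cohen's class without positivity: total energy and Hilbert–Schmidt operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luef and Skrettingland showed that the positive Cohen's class distributions with the correct total energy property correspond to positive trace class operators of trace one. We determine what the total energy property implies on its own. Up to unitary equivalence, the operators that occur are exactly the Hilbert–Schmidt operators whose diagonal sums to one in some ordered orthonormal basis. We also remove positivity from Wigner's theorem for Cohen's class: a distribution that is integrable for every signal cannot have even one correct marginal. Finally, we characterize the compactly supported smoothing kernels that give integrable distributions, and describe the covariant operator valued measures on phase space.

## 1. Introduction

This paper concerns two questions about quadratic time-frequency distributions. (i) When does a distribution integrate to the energy of every signal? (ii) Which of the limitations of positive distributions are really caused by positivity?

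We work in Werner's quantum harmonic analysis [22]. The translation of an operator $S$ by $z=(x,\omega)\in\mathbb R^{2d}$ is $\alpha_z(S)=\pi(z)S\pi(z)^*$, where $\pi(z)\psi(t)=e^{2\pi i\omega\cdot t}\psi(t-x)$. Luef and Skrettingland [17] showed that Cohen's class consists of the operator convolutions
$$Q_S(\psi)(z)=\big((\psi\otimes\psi)\star\check S\big)(z)=\langle\alpha_z(S)\psi,\psi\rangle .$$
The distribution $Q_S$ has the *correct total energy property* if, for every $\psi\in L^2(\mathbb R^d)$, the function $Q_S(\psi)$ is integrable with integral $\|\psi\|^2$.

By [17, Section 7], this holds when $S$ is trace class with trace one, and for positive $S$ that condition is also necessary. The Holevo–Werner description of covariant measurements [10, 22] and its extensions [5, 15] likewise assume positivity. Without that assumption the answer is different.

**Theorem.** *A bounded operator $T$ is unitarily equivalent to an operator $S$ for which $Q_S$ has the correct total energy property if and only if $T$ is Hilbert–Schmidt and*
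$$\sum_{n=1}^\infty\langle Te_n,e_n\rangle=1$$
*for some ordered orthonormal basis $\{e_n\}$.*

The series may converge conditionally. For instance, for $1/2<\beta\le1$ there is an orthonormal basis $\{\varphi_n\}$ such that the signed sum of spectrograms $\sum_n(-1)^nn^{-\beta}|V_{\varphi_n}\psi|^2$ integrates to $\|\psi\|^2$ for all $\psi$. For $0\le\beta\le 1/2$ there is no such basis.

For the second question, recall Wigner's theorem [23] that no positive quadratic distribution has both marginals correct. Janssen studied how widespread the negative values must be [11], and surveyed other properties that positivity excludes [12]. Within Cohen's class, integrability is already an obstruction.

**Theorem.** *If $\|Q_S(\psi)\|_{L^1}\le C\|\psi\|^2$ for all Schwartz functions $\psi$, then the Fourier–Wigner transform of $S$ belongs to $L^2\cap C_0$. Consequently $Q_S$ has neither the correct time marginal nor the correct frequency marginal, and it does not satisfy Moyal's formula.*

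These theorems are proved in sections 4 and 5. In section 6 we give an exact integrability criterion for convolutions of the Wigner distribution with compactly supported kernels. It shows that moving averages over balls and boxes have the correct total energy property, although their operators are not trace class. In section 7 we describe all covariant operator valued measures, and find which of them are linear combinations of positive ones.

Two recent papers treat neighbouring problems. Svela and Trapasso [21] study $L^p$-norms of $Q_S(\psi)$ for non-positive $S$ over sets of finite measure. Samuelsen [20] studies multipliers between Schatten classes, whereas our question concerns multipliers from the trace class to $L^1$. Other related work is discussed after the relevant proofs.

## 2. Notation and terminology

We write $\mathcal H=L^2(\mathbb R^d)$, with inner product antilinear in the second argument. The trace class is $\mathcal T^1$, the Hilbert–Schmidt class is $\mathcal T^2$, and $\mathfrak S'$ is the space of continuous operators $\mathcal S(\mathbb R^d)\to\mathcal S'(\mathbb R^d)$. The conjugate of $S$ by the parity operator is $\check S$.

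The centered ball of radius $r$ in $\mathbb R^{2d}$ is $B_r$, Lebesgue measure is $|\cdot|$, and $T_zf=f(\cdot-z)$. A hat denotes the symplectic Fourier transform
$$\hat f(\zeta)=\int f(z)e^{-2\pi i\sigma(\zeta,z)}\,dz,\qquad \sigma\big((x,\omega),(x',\omega')\big)=\omega\cdot x'-\omega'\cdot x .$$
The short-time Fourier transform is $V_\phi\psi(z)=\langle\psi,\pi(z)\phi\rangle$, the ambiguity function is $A(\psi,\phi)=e^{\pi ix\cdot\omega}V_\phi\psi$, and the Wigner distribution is $W(\psi,\phi)=\widehat{A(\psi,\phi)}$. We put $g(t)=2^{d/4}e^{-\pi|t|^2}$. Constants $C_d$ depend only on $d$ and may change from line to line.

## 3. Preliminaries

### 3.1. Cohen's class and convolutions of operators

The following facts may be found in [17, 22]. For $S\in\mathfrak S'$ and Schwartz functions $\psi,\phi$, put
$$Q_S(\psi,\phi)(z)=\langle\alpha_z(S)\psi,\phi\rangle,\qquad Q_S(\psi)=Q_S(\psi,\psi).$$
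Then $Q_S(\psi,\phi)=W(\psi,\phi)*\kappa$, where the *Cohen kernel* $\kappa$ is the Weyl symbol of $\check S$. We write $m_S=\hat\kappa=\mathcal F_W(\check S)$. Here $\mathcal F_W$ is the Fourier–Wigner transform, given on $\mathcal T^1$ by $\mathcal F_W(S)(z)=e^{-\pi ix\cdot\omega}\operatorname{tr}(\pi(-z)S)$. It extends to a unitary map $\mathcal T^2\to L^2(\mathbb R^{2d})$.

For $S\in\mathcal T^2$ and $\psi,\phi\in\mathcal H$ we have
$$\widehat{Q_S(\psi,\phi)}=m_S\,A(\psi,\phi),\tag{1}$$
$$\int\|S\pi(z)^*\psi\|^2\,dz=\|S\|_{\mathcal T^2}^2\|\psi\|^2 .\tag{2}$$
For $S\in\mathcal T^1$ we have
$$\|Q_S(\psi,\phi)\|_{L^1}\le\|S\|_{\mathcal T^1}\|\psi\|\|\phi\|,\qquad \int Q_S(\psi,\phi)\,dz=\operatorname{tr}(S)\langle\psi,\phi\rangle.\tag{3}$$

### 3.2. Integrable distributions

**Definition.** Let $\mathcal I$ be the space of $S\in\mathfrak S'$ for which
$$\|S\|_{\mathcal I}=\sup\big\{\|Q_S(\psi,\phi)\|_{L^1}:\ \psi,\phi\in\mathcal S(\mathbb R^d),\ \|\psi\|=\|\phi\|=1\big\}$$
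is finite. In this case we call $Q_S$ *integrable*.

By polarization, it suffices to test finiteness with $\phi=\psi$. By (3), $\|S\|_{\mathcal I}\le\|S\|_{\mathcal T^1}$.

If $S$ is bounded, $Q_S$ extends continuously to a map $\mathcal H\times\mathcal H\to L^\infty$. If $m_S\in L^\infty$, it extends continuously to a map into $L^2$.

**Lemma 3.1.** *Suppose that $S$ is bounded or that $m_S\in L^\infty$. If $S\in\mathcal I$, then $\|Q_S(\psi,\phi)\|_{L^1}\le\|S\|_{\mathcal I}\|\psi\|\|\phi\|$ for all $\psi,\phi\in\mathcal H$. If $S\notin\mathcal I$, then $\{\psi:Q_S(\psi)\in L^1\}$ is meagre in $\mathcal H$.*

*Proof.* By Fatou's lemma, $\|Q_S(\psi,\phi)\|_{L^1}$ is lower semicontinuous on $\mathcal H\times\mathcal H$. This gives the first claim and shows that the sets $\{\psi:\|Q_S(\psi)\|_{L^1}\le n\}$ are closed. If one of them contains a ball centered at $\psi_0$, the identity
$$2Q_S(\psi)=Q_S(\psi_0+\psi)+Q_S(\psi_0-\psi)-2Q_S(\psi_0)$$
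gives a bound on a ball centered at $0$, so $S\in\mathcal I$. ∎

### 3.3. Hermite functions

Let $h_k$, $k\in\mathbb N_0^d$, be the Hermite basis with $h_0=g$. For $0\le t<1$ put $\Theta_t=\sum_kt^{|k|}h_k\otimes h_k$. The generating function of the Laguerre polynomials gives (see [4, Chapter 1])
$$\mathcal F_W(\Theta_t)(z)=(1-t)^{-d}\exp\Big(-\frac\pi2\,\frac{1+t}{1-t}\,|z|^2\Big).\tag{4}$$

Let $E_n$ be the span of the $h_k$ with $|k|\le n$, let $P_n$ be the orthogonal projection onto $E_n$, and put $\mathcal E=\bigcup_nE_n$. Set $r_n=\sqrt n/30$. Since $\dim E_n=\binom{n+d}{d}$, for $n\geq 1$ we have
$$\dim E_{2n}\le2^d\dim E_n,\qquad \dim E_{2n}\le C_d|B_{r_n}|.\tag{5}$$

**Lemma 3.2.** *If $|z|\le r_n$, then $\|(I-P_{2n})\pi(z)P_n\|\le2^{-n}$.*

*Proof.* Up to a phase, $\pi(z)=e^{L}$ with $L=\sqrt\pi|z|(b^*-b)$, where $b$ is the annihilation operator in the direction of $x+i\omega$. The operator $L$ maps $E_k$ into $E_{k+1}$ with norm at most $2|z|\sqrt{\pi(k+1)}$. For $j>n$, the inequality $j!\ge(j/e)^j$ gives
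$$\frac{\|L^jP_n\|}{j!}\le\frac{(2|z|\sqrt{2\pi j})^j}{j!}\le\Big(\frac{2e\sqrt{2\pi}}{30}\Big)^j\le2^{-j}.$$
Thus the exponential series converges on $E_n$. Its terms with $j\le n$ take values in $E_{2n}$, and the others have total norm at most $2^{-n}$. ∎

### 3.4. Random unitaries and rearrangements

Let $U$ be Haar distributed in the unitary group of an $N$-dimensional space $E$, with $N\geq2$. We use three known results.

1. *Schur orthogonality.* If $\rho$ is an irreducible unitary representation, then $\mathbb E|\langle\rho(U)u,v\rangle|^2=\|u\|^2\|v\|^2/\dim\rho$. This applies to the action on $E$, and to conjugation on the $(N^2-1)$-dimensional space of traceless operators.
2. *Concentration* [19]. There is an absolute constant $c_0>0$ such that, if a real function $f$ is $L$-Lipschitz for the Hilbert–Schmidt distance, then $\mathbb P\big(f(U)>\mathbb Ef(U)+tL\big)\le e^{-c_0Nt^2}$ for $t>0$.
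3. *Steinitz's lemma* [7]. Finitely many complex numbers of modulus at most $\delta$ and with sum zero can be ordered so that all partial sums have modulus at most $2\delta$.

## 4. Integrable distributions and Wigner's theorem

### 4.1. The operator is Hilbert–Schmidt

We begin with a square function estimate, obtained by the randomization method of Marcinkiewicz and Zygmund.

**Lemma 4.1.** *Let $S\in\mathcal I$ and $s(u,v)=|\langle S\pi(u)g,\pi(v)g\rangle|$. For nonnegative $a,b\in L^2(\mathbb R^{2d})$,*
$$\int\Big(\iint s(u-z,v-z)^2a(u)^2b(v)^2\,du\,dv\Big)^{1/2}dz\le\frac4\pi\|S\|_{\mathcal I}\|a\|_{L^2}\|b\|_{L^2}.$$

*Proof.* Let $\gamma_u,\gamma'_v$ be independent standard complex Gaussians, so that $\mathbb E|\gamma_u|=\sqrt\pi/2$. Conditioning on $\gamma$ and using convexity of the $\ell^2$-norm, we get for finite sums
$$\mathbb E\Big|\sum_{u,v}c_{uv}\gamma_u\overline{\gamma'_v}\Big|=\frac{\sqrt\pi}2\,\mathbb E\Big(\sum_v\Big|\sum_uc_{uv}\gamma_u\Big|^2\Big)^{1/2}\ge\frac\pi4\Big(\sum_{u,v}|c_{uv}|^2\Big)^{1/2}.$$

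Suppose first that $a,b$ are continuous and compactly supported. With sums over $\delta\mathbb Z^{2d}$, put
$$\psi=\delta^d\sum_u\gamma_ua(u)\pi(u)g,\qquad\phi=\delta^d\sum_v\gamma'_vb(v)\pi(v)g .$$
Then $\mathbb E\|\psi\|^2=\delta^{2d}\sum_ua(u)^2$, and similarly for $\phi$. Also $|Q_S(\pi(u)g,\pi(v)g)(z)|=s(u-z,v-z)$.

Take expectations in $\|Q_S(\psi,\phi)\|_{L^1}\le\|S\|_{\mathcal I}\|\psi\|\|\phi\|$. This gives the asserted inequality with Riemann sums in place of the integrals in $u$ and $v$. Since $s$ is continuous, Fatou's lemma lets us send $\delta\to0$. For general $a,b$, approximate in $L^2$ and almost everywhere, and use Fatou's lemma again. ∎

**Theorem 4.2.** *If $S\in\mathcal I$, then $S\in\mathcal T^2$ and $\|S\|_{\mathcal T^2}\le\frac4\pi\|S\|_{\mathcal I}$. The function $m_S$ is continuous and bounded by $\|S\|_{\mathcal I}$. With $\tau(S):=m_S(0)$,*
$$\int Q_S(\psi,\phi)\,dz=\tau(S)\langle\psi,\phi\rangle\qquad(\psi,\phi\in\mathcal H).$$

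*Proof.* In lemma 4.1, take $a=b=\chi_{B_R}$ and restrict $z$ to $B_{R-r}$. This gives
$$|B_{R-r}|\,\|s\|_{L^2(B_r\times B_r)}\le\frac4\pi\|S\|_{\mathcal I}|B_R|.$$
Letting $R\to\infty$ and then $r\to\infty$ yields $\|s\|_{L^2}\le\frac4\pi\|S\|_{\mathcal I}$.

Up to an orthogonal change of variables, $s$ is the modulus of the short-time Fourier transform of the Schwartz kernel of $S$, taken with a normalized Gaussian window. The kernel therefore belongs to $L^2$ and has norm $\|s\|_{L^2}$ [8, Chapter 11].

By (1), $m_S=\widehat{Q_S(g)}/A(g,g)$, which is continuous. By lemma 3.1, both sides of (1) are then continuous for all $\psi,\phi\in\mathcal H$, so (1) holds at every point. Its value at $0$ is the integral formula. Since $|A(\pi(\zeta)\psi,\psi)(\zeta)|=1$ for a unit vector $\psi$, we also obtain
$$|m_S(\zeta)|\le\|Q_S(\pi(\zeta)\psi,\psi)\|_{L^1}\le\|S\|_{\mathcal I}.\tag{6}$$
∎

Thus, for bounded $S$, the correct total energy property means exactly that $S\in\mathcal I$ and $\tau(S)=1$.

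### 4.2. A Riemann–Lebesgue lemma

A bounded continuous function in $L^2$ can equal one on both coordinate axes, so theorem 4.2 does not yet exclude correct marginals. To do so, we superpose a signal with a distant copy of itself. The resulting interference term is uniformly small, and its $L^1$-norm therefore adds to that of the two copies, as in the Brezis–Lieb lemma.

**Theorem 4.3.** *If $S\in\mathcal I$, then $m_S(\zeta)\to0$ as $|\zeta|\to\infty$.*

*Proof.* Let $M=\sup_{\|\psi\|=1}\|Q_S(\psi)\|_{L^1}$, which is finite. Choose $\zeta_k\to\infty$ with $|m_S(\zeta_k)|\to\ell:=\limsup_{|\zeta|\to\infty}|m_S(\zeta)|$. Fix a unit vector $\psi$ and put $f=Q_S(\psi)$. For $\theta\in\{1,i\}$,
$$Q_S(\psi+\theta\pi(\zeta_k)\psi)=G_k+X_k^\theta,$$
where
$$G_k=f+T_{\zeta_k}f,\qquad X_k^\theta=\theta\,Q_S(\pi(\zeta_k)\psi,\psi)+\bar\theta\,Q_S(\psi,\pi(\zeta_k)\psi).$$
We have $X_k^1-iX_k^i=2Q_S(\pi(\zeta_k)\psi,\psi)$. By (6), we can choose $\theta_k$ so that $X_k:=X_k^{\theta_k}$ satisfies $\|X_k\|_{L^1}\ge|m_S(\zeta_k)|$.

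The operator $S$ is compact by theorem 4.2, and $\pi(z)^*\psi\to0$ weakly as $|z|\to\infty$. Hence $\eta(z)=\|S\pi(z)^*\psi\|+\|S^*\pi(z)^*\psi\|$ tends to zero at infinity. Since
$$|X_k(z)|\le2\min\{\eta(z),\eta(z-\zeta_k)\},$$
we get $\|X_k\|_{L^\infty}\to0$. Dominated convergence now gives
$$\int\min\{|G_k|,|X_k|\}\,dz\le2\int\min\{|f|,\|X_k\|_{L^\infty}\}\,dz\to0 .$$

Integrate the inequality $|G_k+X_k|\ge|G_k|+|X_k|-2\min\{|G_k|,|X_k|\}$. Since $\|G_k\|_{L^1}\to2\|f\|_{L^1}$ and $\|\psi+\theta_k\pi(\zeta_k)\psi\|^2\to2$, we find
$$2M\ge2\|Q_S(\psi)\|_{L^1}+\ell .$$
Taking the supremum over $\psi$ gives $\ell=0$. ∎

**Corollary 4.4.** *Each of the following conditions on $S\in\mathfrak S'$ implies that $S\notin\mathcal I$.*

1. *The time marginal of $Q_S(g)$ is $|g(x)|^2$, or its frequency marginal is $|g(\omega)|^2$.*
2. *Moyal's formula $\langle Q_S(\psi),Q_S(\phi)\rangle_{L^2}=|\langle\psi,\phi\rangle|^2$ holds for Schwartz functions.*
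3. *We have $d=1$ and $\int Q_S(g)\,dz=1$, and $Q_S$ preserves time support: for $\psi\in C_c^\infty$, $Q_S(\psi)(x,\omega)=0$ whenever $x$ lies outside the convex hull of $\operatorname{supp}\psi$.*

*If in addition $S$ or $m_S$ is bounded, then $Q_S(\psi)\in L^1$ only for a meagre set of signals.*

*Proof.* Suppose $S\in\mathcal I$. In case 1, $\widehat{Q_S(g)}$ agrees with $A(g,g)$ on $\{0\}\times\mathbb R^d$ or on $\mathbb R^d\times\{0\}$. So $m_S=1$ there, contradicting theorem 4.3.

In case 2, take $\psi=g$ and $\phi=\pi(z)g$. Then $Q_S(g)$ and $W(g,g)$ have the same autocorrelation, so $|m_S|=1$, which is again impossible.

In case 3, the support condition at $z=0$ and polarization show that the integral kernel $k\in L^2(\mathbb R^2)$ of $S$ vanishes where its two arguments have the same sign. For almost every $x$ we therefore have
$$\mathcal F_W(S)(x,0)=\int_{|t|\le|x|/2}k(t+x/2,t-x/2)\,dt .$$
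By Cauchy–Schwarz, $\int|\mathcal F_W(S)(x,0)|^2|x|^{-1}dx\le\|k\|_{L^2}^2$. Continuity forces $\tau(S)=0$, a contradiction.

The last assertion is lemma 3.1. ∎

*Remark.* For the Wigner distribution itself, generic non-integrability is known; see Lerner [16, Section 6]. The corollary gives it for every distribution with bounded $m_S$ and one correct marginal, including those of Born–Jordan, Choi–Williams and Page.

*Remark.* The obstruction concerns exact marginals only. For $L\ge1$, the function
$$m(x,\omega)=e^{-\frac\pi2(|x|^2/L^2+L^2|\omega|^2)}+e^{-\frac\pi2(L^2|x|^2+|\omega|^2/L^2)}-e^{-\frac\pi2L^2(|x|^2+|\omega|^2)}$$
equals $m_S$ for an operator with $\|S\|_{\mathcal T^1}\le3$. Indeed, the first two terms are ambiguity functions of dilated Gaussians, and the third comes from (4). Both marginals of $Q_S$ are correct up to a Gaussian blur of width comparable to $1/L$.

## 5. The correct total energy property up to unitary equivalence

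The case $c=1$ of the next result is the first theorem of the introduction.

**Theorem 5.1.** *Let $T$ be a bounded operator on $\mathcal H$ and let $c\in\mathbb C$. The following are equivalent.*

1. *$T$ is unitarily equivalent to some $S\in\mathcal I$ with $\tau(S)=c$.*
2. *$T\in\mathcal T^2$, and $\sum_{n=1}^\infty\langle Te_n,e_n\rangle=c$ for some ordered orthonormal basis $\{e_n\}$.*

*When these hold, the infimum over all $S$ as in part 1 satisfies*
$$\max\Big\{|c|,\frac\pi4\|T\|_{\mathcal T^2}\Big\}\le\inf\|S\|_{\mathcal I}\le C_d\big(|c|+\|T\|_{\mathcal T^2}\big).$$

The lower bound is contained in theorem 4.2.

### 5.1. The total energy is a conditionally convergent trace

*Proof that 1 implies 2.* Theorem 4.2 gives $S\in\mathcal T^2$, and it is enough to find a suitable basis for $S$. We will reorder the Hermite basis.

Put $\beta_k=\langle Sh_k,h_k\rangle$, so that $\beta_k\to0$. The function in (4) has integral $(2/(1+t))^d$ and concentrates at the origin as $t\to1$. Since $m_S$ is bounded and continuous, unitarity of $\mathcal F_W$ gives
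$$\sum_kt^{|k|}\beta_k=\int m_S\,\mathcal F_W(\Theta_t)\,dz\longrightarrow c\qquad(t\to1).\tag{7}$$

We claim that, given a finite index set $J$ and $\epsilon>0$, there is a finite $J'\supset J$ with $|\sum_{J'}\beta_k-c|<3\epsilon$. Enlarge $J$ so that $|\beta_k|<\epsilon$ outside $J$. By (7), there are $t<1$ and a finite set $L$ disjoint from $J$ such that
$$\Big|\sum_J\beta_k+\sum_Lt^{|k|}\beta_k-c\Big|<\epsilon .$$
The points $v\in[0,1]^L$ with $\sum_Lv_k\beta_k=\sum_Lt^{|k|}\beta_k$ form a nonempty polytope cut out of the cube by two real equations. A vertex $v$ therefore has at most two coordinates in $(0,1)$. The set $J'=J\cup\{k:v_k=1\}$ proves the claim.

Hence there are finite sets $J_1\subsetneq J_2\subsetneq\cdots$ exhausting $\mathbb N_0^d$ with $\sum_{J_i}\beta_k\to c$. On the blocks $J_{i+1}\setminus J_i$, both the sum and the largest modulus of the terms tend to zero. Order each block by Steinitz's lemma, applied after subtracting the mean of the block. The partial sums within the blocks then tend to zero uniformly, so the reordered series converges to $c$. ∎

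### 5.2. Reduction to finitely many dimensions

For the converse we will choose the unitary at random. One choice has to work for all signals, so we first show that a space of signals of controlled dimension suffices. Let $\|S\|_{(k)}$ be the supremum of $\|Q_S(\psi,\phi)\|_{L^1}$ over unit vectors $\psi,\phi\in E_k$.

**Lemma 5.2.** *If $n\geq1$ and $S=P_nSP_n$, then $\|S\|_{\mathcal I}\le C_d\|S\|_{(2n)}+2^{1-n}\|S\|_{\mathcal T^1}$.*

*Proof.* For $z\in B_{r_n}$, lemma 3.2 gives
$$\|\alpha_z(S)-P_{2n}\alpha_z(S)P_{2n}\|_{\mathcal T^1}\le2^{1-n}\|S\|_{\mathcal T^1}.$$
Let $\psi,\phi\in\mathcal H$ be unit vectors, and put $\psi_w=P_{2n}\pi(w)^*\psi$ and $\phi_w=P_{2n}\pi(w)^*\phi$. Then
$$Q_{P_{2n}\alpha_z(S)P_{2n}}(\psi,\phi)(w)=Q_S(\psi_w,\phi_w)(z).$$
Since $Q_{\alpha_z(S)}(\psi,\phi)$ is a translate of $Q_S(\psi,\phi)$, (3) gives
$$\|Q_S(\psi,\phi)\|_{L^1}\le\int|Q_S(\psi_w,\phi_w)(z)|\,dw+2^{1-n}\|S\|_{\mathcal T^1}.$$
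Average over $z\in B_{r_n}$. By Cauchy–Schwarz, (2) and (5), the average of the integral is at most
$$\frac{\|S\|_{(2n)}}{|B_{r_n}|}\int\|\psi_w\|\|\phi_w\|\,dw\le\frac{\dim E_{2n}}{|B_{r_n}|}\|S\|_{(2n)}\le C_d\|S\|_{(2n)}.$$
∎

### 5.3. Random windows

The next proposition replaces the trace norm in (3) by the Hilbert–Schmidt norm plus the modulus of the trace. It also allows some windows to be fixed in advance.

**Proposition 5.3.** *Let $K=K_0\oplus K_1$ be a finite-dimensional Hilbert space, and let $D$ be an operator on $K$ whose compression to $K_0$ is zero. Let $F\subset\mathcal E$ be a finite-dimensional subspace and $V_0:K_0\to F$ an isometry. Then $V_0$ extends to an isometry $V:K\to\mathcal E$ with $VK_1\perp F$ and*
$$\|VDV^*\|_{\mathcal I}\le C_d\big(|\operatorname{tr}D|+\|D\|_{\mathcal T^2}\big).$$

*Proof.* We may assume $D\ne0$. Choose $n$ so large that $F\subset E_n$, that $2^{1-n}\|D\|_{\mathcal T^1}\le\|D\|_{\mathcal T^2}$, and that $E=E_n\ominus F$ has dimension
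$$N\ge\max\{2,\ \dim K_1,\ \tfrac12\dim E_n\}.$$
Fix an isometric extension $V_1$ of $V_0$ with $V_1K_1\subset E$, and put $S=V_1DV_1^*$. If $\Pi$ is the projection onto $E$, the hypothesis on $D$ gives $S=X+Y+Z$, where
$$X=\Pi S\Pi,\qquad Y=\Pi S(I-\Pi),\qquad Z=(I-\Pi)S\Pi .$$
Here $\operatorname{tr}X=\operatorname{tr}D$, and the squared Hilbert–Schmidt norms of $X,Y,Z$ add up to $\|D\|_{\mathcal T^2}^2$.

Let $U$ be a Haar unitary on $E$, extended by the identity on $E^\perp$, and put
$$S_U=USU^*=UXU^*+UY+ZU^*.$$
For fixed unit vectors $\psi,\phi$, let $f(U)=\|Q_{S_U}(\psi,\phi)\|_{L^1}$.

*The mean of $f$.* Split $X$ into a multiple of $\Pi$ and a traceless part. Schur orthogonality gives, for $u,v\in\mathcal H$,
$$\mathbb E|\langle UXU^*u,v\rangle|\le\Big(\frac{|\operatorname{tr}D|}N+\frac{\|X\|_{\mathcal T^2}}{\sqrt{N^2-1}}\Big)\|\Pi u\|\|\Pi v\|,$$
$$\mathbb E|\langle UYu,v\rangle|\le\frac{\|Yu\|\|\Pi v\|}{\sqrt N},\qquad\mathbb E|\langle ZU^*u,v\rangle|\le\frac{\|\Pi u\|\|Z^*v\|}{\sqrt N}.$$
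Take $u=\pi(z)^*\psi$ and $v=\pi(z)^*\phi$, and integrate in $z$. Using Cauchy–Schwarz, (2) and $\|\Pi\|_{\mathcal T^2}^2=N$, we obtain
$$\mathbb Ef\le|\operatorname{tr}D|+\tfrac2{\sqrt3}\|X\|_{\mathcal T^2}+\|Y\|_{\mathcal T^2}+\|Z\|_{\mathcal T^2}\le|\operatorname{tr}D|+2\|D\|_{\mathcal T^2}.$$

*Concentration.* By (3) and Hölder's inequality for Schatten classes,
$$|f(U)-f(U')|\le\|S_U-S_{U'}\|_{\mathcal T^1}\le2\|D\|_{\mathcal T^2}\|U-U'\|_{\mathcal T^2}.$$
Therefore, outside an event of probability at most $e^{-c_0Nt^2}$,
$$\|Q_{S_U}(\psi,\phi)\|_{L^1}\le\Lambda:=|\operatorname{tr}D|+(2+2t)\|D\|_{\mathcal T^2}.\tag{8}$$

*Uniformity in the signals.* By volume comparison, the unit sphere of $E_{2n}$ has a $\frac14$-net with at most $9^{2\dim E_{2n}}$ elements. By (5), $\dim E_{2n}\le2^{d+1}N$. Choose $t$, depending only on $d$, with $c_0t^2>2^{d+3}\log9$. A union bound then gives a $U$ for which (8) holds for all pairs from the net.

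Approximating both arguments by points of the net gives $\|S_U\|_{(2n)}\le\Lambda+\frac12\|S_U\|_{(2n)}$, so $\|S_U\|_{(2n)}\le2\Lambda$. Since $S_U=P_nS_UP_n$, lemma 5.2 and the choice of $n$ prove the proposition with $V=UV_1$. ∎

*Remark.* The combination of concentration and a net is Milman's argument for Dvoretzky's theorem. It is known in quantum information theory that uniform or random measurements detect a traceless matrix at the scale of its Hilbert–Schmidt norm [1, 18]. Here a single rotation must work for an infinite-dimensional family of covariant measurements, which is why lemma 5.2 is needed.

### 5.4. Construction of the unitary

*Proof that 2 implies 1, with the upper bound.* Let $\epsilon>0$. We first set aside some basis vectors, which will be used to complete an isometry to a unitary. Since $T$ is compact, there is an infinite set $\mathcal N\subset\mathbb N$ with infinite complement such that
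$$\sum_{n\in\mathcal N}\big(\|Te_n\|+\|T^*e_n\|\big)<\epsilon .$$
Let $R$ be the projection onto the closed span of $\{e_n:n\notin\mathcal N\}$. Then
$$T_0=T-RTR=T(I-R)+(I-R)TR$$
has trace norm less than $\epsilon$, and $\sum_{n\notin\mathcal N}\langle Te_n,e_n\rangle$ converges to $c'=c-\operatorname{tr}T_0$.

Let $R_0=0$, and let $R_k$ project onto the span of $\{e_n:n\notin\mathcal N,\ n\le n_k\}$. Choose $n_k$ to increase so quickly that
$$\|R_kTR_k-RTR\|_{\mathcal T^2}+|\operatorname{tr}(R_kTR_k)-c'|\le2^{-k}\epsilon\qquad(k\ge1).$$
The operators $D_k=R_kTR_k-R_{k-1}TR_{k-1}$ satisfy $R_{k-1}D_kR_{k-1}=0$ and
$$\sum_k\big(|\operatorname{tr}D_k|+\|D_k\|_{\mathcal T^2}\big)\le|c|+\|T\|_{\mathcal T^2}+3\epsilon.\tag{9}$$

We define inductively an isometry $V:R_k\mathcal H\to\mathcal E$, together with orthonormal vectors $u_1,\dots,u_k\in\mathcal E$ orthogonal to its range. At step $k$, apply proposition 5.3 with
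$$K=R_k\mathcal H,\qquad K_0=R_{k-1}\mathcal H,\qquad D=D_k,\qquad F=VK_0+\operatorname{span}\{u_1,\dots,u_{k-1}\}.$$
Then choose a unit vector $u_k\in\mathcal E$ orthogonal to $F+VK$.

This produces an isometry on $R\mathcal H$ whose domain and range both have infinite codimension in $\mathcal H$. It therefore extends to a unitary $U$, and
$$S:=UTU^*=UT_0U^*+\sum_kVD_kV^*$$
with convergence in $\mathcal T^2$. The corresponding series for $Q_S(\psi,\phi)$ converges pointwise. By proposition 5.3 and (9), it also converges absolutely in $L^1$, and
$$\|S\|_{\mathcal I}\le\epsilon+C_d\big(|c|+\|T\|_{\mathcal T^2}+3\epsilon\big).$$
Termwise integration using (3) gives $\tau(S)=\operatorname{tr}T_0+\sum_k\operatorname{tr}D_k=c$. ∎

### 5.5. Signed sums of spectrograms

A real-valued integrable distribution has a selfadjoint operator, which is compact by theorem 4.2. It is therefore a real linear combination of spectrograms with orthonormal windows. We can now say which coefficients occur. The case of nonnegative coefficients is [17, Theorem 7.6].

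**Corollary 5.4.** *Let $\{\lambda_n\}$ be a bounded real sequence. There is an orthonormal basis $\{\varphi_n\}$ for which*
$$Q(\psi)=\sum_n\lambda_n|V_{\varphi_n}\psi|^2$$
*has the correct total energy property if and only if $\sum_n\lambda_n^2<\infty$ and some rearrangement of $\sum_n\lambda_n$ converges to $1$.*

*Proof.* We have $Q=Q_S$ for $S=\sum_n\lambda_n\varphi_n\otimes\varphi_n$, so sufficiency follows from theorem 5.1. Conversely, that theorem gives square summability and a basis with $\sum_n\langle(S_+-S_-)e_n,e_n\rangle=1$. The traces of $S_+$ and $S_-$ are then either both finite with difference $1$, or both infinite. In the second case Riemann's rearrangement theorem applies. ∎

The trace class plays the role of unconditional convergence.

**Proposition 5.5.** *A bounded operator $T$ satisfies $UTU^*\in\mathcal I$ for every unitary $U$ if and only if $T\in\mathcal T^1$.*

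*Proof.* Sufficiency is (3). For necessity, $T$ is compact by theorem 4.2. Since $\mathcal I$ is closed under adjoints, it is enough to exclude a selfadjoint $T$ with $\operatorname{tr}T_+=\infty$.

Split an eigenbasis into three infinite families, so that the first has positive eigenvalues with infinite sum and the second has absolutely summable eigenvalues. Let $U$ map these families to orthonormal bases of $L^2(\{t_1>1\})$, $L^2(\{0<t_1<1\})$ and $L^2(\{t_1<0\})$. Write $UTU^*=S_1+S_2+S_3$ accordingly.

If $\psi\ne0$ is supported in $\{0<t_1<1\}$, each time-frequency shift of $\psi$ is orthogonal to the first or the third space. Hence $|Q_{UTU^*}(\psi)|\ge Q_{S_1}(\psi)-|Q_{S_2}(\psi)|$. The right side has infinite integral, by (3) and monotone convergence. ∎

*Remark.* The possible sums of the diagonal of an operator were studied by Fan, Fong and Herrero [3]. Theorem 5.1 and proposition 5.5 show how much of integrability is decided by the unitary equivalence class. We do not have a criterion for an arbitrary individual operator, but the next section gives one for compactly supported Cohen kernels.

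## 6. Local averages of the Wigner distribution

For measurable $w\ge0$ on $\mathbb R^{2d}$, define
$$N(w)=\sup\int\Big(\int w(\zeta)^2a(z+\zeta/2)^2b(z-\zeta/2)^2\,d\zeta\Big)^{1/2}dz,$$
where the supremum is over nonnegative unit vectors $a,b\in L^2(\mathbb R^{2d})$. Finiteness of $N(w)$ says that the bilinear average with kernel $w^2$ is bounded from $L^1\times L^1$ to $L^{1/2}$.

The functional $N$ is monotone and countably subadditive. Translating $a$ and $b$ in opposite directions shows that it is translation invariant. Minkowski's inequality then gives $N(w*k)\le\|k\|_{L^1}N(w)$ for $k\ge0$.

**Theorem 6.1.** *Suppose the Cohen kernel $\kappa$ of $Q_S$ is a distribution supported in $B_r$. Then*
$$C^{-1}N(|\hat\kappa|)\le\|S\|_{\mathcal I}\le C\,N(|\hat\kappa|),$$
*where $C$ depends only on $d$ and $r$. In particular, integrability depends only on $|\hat\kappa|$.*

*Proof.* Let $\Phi(z)=W(g,g)(z)=2^de^{-2\pi|z|^2}$, and write $Gf(z,\zeta)=\widehat{f\,T_z\Phi}(\zeta)$. Up to a unimodular constant,
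$$W\big(\pi(p+\zeta/2)g,\pi(p-\zeta/2)g\big)=e^{2\pi i\sigma(\zeta,\cdot)}\,T_p\Phi.\tag{10}$$

*Upper bound.* Let $\psi,\phi$ be Schwartz functions of norm one. Put $W=W(\psi,\phi)$, $a=|V_g\psi|$ and $b=|V_g\phi|$, so that $a$ and $b$ are unit vectors in $L^2$. Moyal's identity and (10) give
$$|GW(z,\zeta)|=a(z+\zeta/2)\,b(z-\zeta/2).$$
Choose $\rho\in C_c^\infty$ with $\rho\Phi=1$ on $B_{r+2}$. On $z+B_1$, the function $W*\kappa$ agrees with $(W\,T_z(\rho\Phi))*\kappa$. Plancherel's theorem and Minkowski's inequality give
$$\|W*\kappa\|_{L^2(z+B_1)}\le\int|\hat\rho(\eta)|\Big(\int|\hat\kappa(\zeta+\eta)|^2|GW(z,\zeta)|^2\,d\zeta\Big)^{1/2}d\eta .$$
The integral of the right side over $z$ is at most $\|\hat\rho\|_{L^1}N(|\hat\kappa|)$. By Cauchy–Schwarz, the integral of the left side is at least $|B_1|^{1/2}\|W*\kappa\|_{L^1}$.

*Lower bound.* Assume $S\in\mathcal I$. For $u=p+\zeta/2$ and $v=p-\zeta/2$, (10) shows that $s(u-z,v-z)=|G\kappa(z-p,\zeta)|$. With $y=z-p$ and unit vectors $a,b$, lemma 4.1 becomes
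$$\int\Big(\iint|G\kappa(y,\zeta)|^2a(z-y+\zeta/2)^2b(z-y-\zeta/2)^2\,d\zeta\,dy\Big)^{1/2}dz\le\frac4\pi\|S\|_{\mathcal I}.$$
Restrict $y$ to $B_1$, and use Cauchy–Schwarz to move the $y$-integral outside the square root. Then substitute $z\mapsto z+y$ and apply Minkowski's inequality. The result is
$$N(w_0)\le\frac4\pi|B_1|^{1/2}\|S\|_{\mathcal I},\qquad w_0(\zeta)=\int_{B_1}|G\kappa(y,\zeta)|\,dy .$$
The function $\Psi=\Phi*\chi_{B_1}$ is smooth and strictly positive, and $|\widehat{\kappa\Psi}|\le w_0$. Choose $\rho_1\in C_c^\infty$ with $\rho_1\Psi=1$ on $B_{r+1}$. Then $|\hat\kappa|\le w_0*|\hat\rho_1|$, which completes the proof. ∎

**Corollary 6.2.** *Let $\Omega\subset\mathbb R^{2d}$ be a ball or an axis-parallel box. The moving average $W(\psi,\psi)*\chi_\Omega/|\Omega|$ has the correct total energy property, and its operator is not trace class.*

*Proof.* We first show that $N(\chi_K)\le4^d|K|^{1/2}$ for every symmetric convex body $K$. Put $H(z)=\int_Ka(z+\zeta/2)^2b(z-\zeta/2)^2d\zeta$. The map $(z,\zeta)\mapsto(z+\zeta/2,z-\zeta/2)$ preserves measure, so
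$$\int_{p+K}H^{1/2}\,dz\le|K|^{1/2}\Big(\int_{p+K}H\,dz\Big)^{1/2}\le|K|^{1/2}\|a\|_{L^2(p+2K)}\|b\|_{L^2(p+2K)}.$$
Integrating in $p$ gives $|K|\int H^{1/2}dz\le|K|^{1/2}|2K|$, as required.

Let $\kappa=\chi_\Omega/|\Omega|$. For a ball, $|\hat\kappa(\zeta)|\le C(1+|\zeta|)^{-d-1/2}$. Majorizing this by indicators of the balls $B_{2^j}$ gives
$$N(|\hat\kappa|)\le C'\sum_{j\ge0}2^{-j(d+1/2)}2^{jd}<\infty .$$
For a box, $|\hat\kappa(\zeta)|\le C\prod_i(1+|\zeta_i|)^{-1}$. The boxes $\prod_i[-2^{j_i},2^{j_i}]$ give $N(|\hat\kappa|)\le C'\sum_{j\in\mathbb N_0^{2d}}2^{-|j|/2}<\infty$.

In both cases $\tau(S)=\hat\kappa(0)=1$. Finally, a trace class operator has a continuous Weyl symbol, and $\kappa$ has no continuous representative. ∎

**Example 6.3.** The necessary condition $m_S\in L^2\cap C_0$ is not sufficient, even for compactly supported $\kappa$.

Let $A_n$ and $D_n$ be the sets of integers $\sum_{i<n}\epsilon_i10^i$ with digits in $\{0,1,3\}$ and $\{1,3,4\}$ respectively, placed on the first coordinate axis. With $K=(-\frac12,\frac12)^{2d}$, put
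$$a=\chi_{A_n+K},\qquad b=\chi_{-A_n+K},\qquad w_n=\chi_{D_n+K}.$$
There are $6^n$ pairs $(p,q)\in A_n^2$ that differ in every digit. For these pairs $p+q\in D_n$, and the differences $p-q$ are all distinct.

The product $w_n(\zeta)a(z+\zeta/2)b(z-\zeta/2)$ equals $1$ whenever $z\in\frac{p-q}2+\frac12K$ and $\zeta\in p+q+\frac12K$. The cubes in the variable $z$ are disjoint, and $\|a\|_{L^2}\|b\|_{L^2}=3^n$. Hence $N(w_n)\ge8^{-d}2^n$.

Choose $\theta\in C_c^\infty$ with $\hat\theta\ge\chi_K$, fix $\sqrt3<\lambda<2$, and set
$$\kappa=\theta\sum_{n\ge1}\lambda^{-n}\sum_{k\in D_n}e^{2\pi i\sigma(k,\cdot)}.$$
By periodicity and orthogonality, the $n$th term has $L^2$-norm $O\big((\sqrt3/\lambda)^n\big)$. So $\kappa$ is a compactly supported $L^2$-function, and $\hat\kappa\in L^2\cap C_0$. But $\hat\kappa\ge\lambda^{-n}w_n$ for every $n$, so $N(|\hat\kappa|)=\infty$.

*Remark.* The estimate for $N(\chi_K)$ follows Kenig and Stein [14]. Grafakos and Soria [6] showed, for general positive translation-invariant bilinear operators, that an integrable kernel is necessary but not sufficient for boundedness. The digit sets are the sums-differences example that goes back to Ruzsa; see [13].

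The mere existence of operators in $\mathcal I\setminus\mathcal T^1$ can also be extracted, by duality, from Calderón–Vaillancourt theorems with few derivatives, such as Boulkhemair's [2]. Those theorems give sufficient smoothness conditions, whereas theorems 5.1 and 6.1 are characterizations.

## 7. Covariant operator valued measures

An *operator valued measure* is a map $F$ from the Borel subsets of $\mathbb R^{2d}$ to the bounded operators on $\mathcal H$ that is countably additive in the weak operator topology. It is *covariant* if $\alpha_z(F(\Omega))=F(\Omega+z)$.

The positive covariant measures with total mass $I$ are given by mixed-state localization operators $\chi_\Omega\star S$; see [10, 22] and [17, Section 9]. For $S\in\mathcal I$ we define the bounded operator $\chi_\Omega\star S$ by
$$\langle(\chi_\Omega\star S)\psi,\phi\rangle=\int_\Omega Q_S(\psi,\phi)\,dz .$$

**Theorem 7.1.** *The covariant operator valued measures are exactly the maps $F(\Omega)=\chi_\Omega\star S$ with $S\in\mathcal I$. The operator $S$ is unique and Hilbert–Schmidt, and $F(\mathbb R^{2d})=\tau(S)I$. Moreover, $F$ is a finite linear combination of measures with positive values, covariant or not, if and only if $S\in\mathcal T^1$.*

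*Proof.* Each $S\in\mathcal I$ defines a covariant measure, and $S$ is recovered from the values at $0$ of the continuous densities $Q_S(\psi,\phi)$.

Conversely, let $F$ be covariant and put $\mu_{\psi,\phi}=\langle F(\cdot)\psi,\phi\rangle$. Complex measures are bounded, so the uniform boundedness principle gives $\|\mu_{\psi,\phi}\|\le C\|\psi\|\|\phi\|$ in total variation. Covariance says that
$$\mu_{\pi(z)\psi,\pi(z)\phi}=T_z\mu_{\psi,\phi}.$$
For Schwartz functions we may differentiate this identity in $z$. Every derivative of $\mu_{\psi,\phi}$ is then a finite measure, with norm controlled by Schwartz seminorms of $\psi$ and $\phi$.

By Fourier inversion, $\mu_{\psi,\phi}$ has a continuous density $q_{\psi,\phi}$, and $\langle S\psi,\phi\rangle:=q_{\psi,\phi}(0)$ defines an element of $\mathfrak S'$. Covariance gives $q_{\psi,\phi}=Q_S(\psi,\phi)$. Thus $S\in\mathcal I$ and $F(\Omega)=\chi_\Omega\star S$, and theorem 4.2 applies.

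If $S\in\mathcal T^1$, writing it as a combination of four positive trace class operators decomposes $F$. Conversely, suppose $F=\sum_jc_jF_j$ with each $F_j$ positive. For every finite Borel partition $\{\Omega_k\}$,
$$\sum_k\|P_{2n}F(\Omega_k)P_{2n}\|_{\mathcal T^1}\le\sum_j|c_j|\operatorname{tr}\big(P_{2n}F_j(\mathbb R^{2d})P_{2n}\big)\le C\dim E_{2n}.$$
The supremum of the left side over all partitions is $\int\|P_{2n}\alpha_z(S)P_{2n}\|_{\mathcal T^1}dz$. By (5), there are points $z_n\in B_{r_n}$ at which the integrand is bounded independently of $n$.

Put $R_n=\pi(z_n)^*P_{2n}\pi(z_n)$. Then $\sup_n\|R_nSR_n\|_{\mathcal T^1}<\infty$, and $R_n\to I$ strongly by lemma 3.2. Lower semicontinuity of the trace norm gives $S\in\mathcal T^1$. ∎

*Remark.* Operator valued measures that are not combinations of positive ones were known without covariance; see Han, Larson, Liu and Liu [9]. By corollary 6.2, averaging the Wigner distribution over a ball already gives one that is selfadjoint, normalized and covariant. Theorem 5.1 lists, up to unitary equivalence, all operators that generate covariant measures.
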